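# Sharp step size conditions for the Liu-Storey conjugate gradient method in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Liu-Storey (LS) conjugate gradient method for vector optimization with an untruncated parameter and an Armijo-type line search. Gonçalves, Lima, and Prudente proved that its limit points are critical if the cone is polyhedral, the level set is bounded, the Jacobian is Lipschitz continuous, and the trial steps follow a prescribed, short rule. We remove the first three assumptions and determine how far the fourth can be relaxed. Let the trial lengths be bounded in terms of a nondecreasing function $\phi$ of a descent ratio (the cosine of the search angle in the scalar case), and let them vanish only when the slope does. Criticality of all limit points is then guaranteed for all $C^1$ problems if and only if $\int_0\phi(s)\,ds/s<\infty$. We give the exact test for every modulus of continuity of the Jacobian. For $C^2$ problems and bounded iterates, $\phi(0+)=0$ suffices with one objective, while with two objectives the test for Lipschitz Jacobians remains necessary. Under the original assumptions, the original method also has iteration complexity $O(\varepsilon^{-2})$.

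**Keywords:** Vector optimization, conjugate gradient methods, Armijo line search, global convergence, iteration complexity.

**AMS subject classifications:** 65K05, 90C26, 90C29

## 1 Introduction

Our starting point is the minimization of a function $f\colon\mathbb R^n\to\mathbb R$ of class $C^1$. For this problem, Liu and Storey [12] introduced the conjugate gradient (CG) iteration $x^{k+1}=x^k+\alpha_kd^k$, where $g^k:=\nabla f(x^k)$, $d^0:=-g^0$, and
$$d^{k+1}:=-g^{k+1}+\frac{\langle g^{k+1},g^{k+1}-g^k\rangle}{-\langle g^k,d^k\rangle}\,d^k.\tag{1}$$
With exact line searches, (1) is the Polak-Ribière-Polyak (PRP) direction, for which the gradients may stay away from zero [16].

There are two classical remedies. One is to truncate the coefficient of $d^k$ at zero [5]. The other is to keep the coefficient and restrain the steps. Powell [15] observed that the PRP method with exact searches gives $\liminf\|g^k\|=0$ if its steps tend to zero. Grippo and Lucidi [9] backtrack from a trial value of $\alpha_k$ proportional to $|\langle g^k,d^k\rangle|/\|d^k\|^2$, testing both the decrease of $f$ and the descent of the next direction. Variants appear in [3, 10], and Shi and Shen [17] treated the LS method in this way.

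We turn to the vector problem
$$\text{Minimize}_K\ F(x),\quad x\in\mathbb R^n.\tag{2}$$
Here $F\colon\mathbb R^n\to\mathbb R^m$ is of class $C^1$, the cone $K\subset\mathbb R^m$ is closed, convex, pointed, and solid, and $y\preceq_Ky'$ means $y'-y\in K$. CG methods for (2) originate in [13]. Gonçalves, Lima, and Prudente [7] analyzed three LS methods under the following assumption.

**(H)** $K$ is polyhedral, $\mathcal L:=\{x\mid F(x)\preceq_KF(x^0)\}$ is bounded, and the Jacobian $JF$ is Lipschitz continuous on an open set containing $\mathcal L$.

For their two methods with Wolfe searches, they showed that the criticality measure tends to zero along a subsequence. Their strongest conclusion, [7, Theorem 3], concerns the extension of [17]: *every* limit point is critical. That method was the slowest in their experiments, which they attribute to its short steps.

Later work has considered modified directions [1, 11], explicit step sizes [2], and Barzilai-Borwein scalings [19], the last with an $O(\varepsilon^{-2})$ bound. The Fletcher-Reeves and Dai-Yuan methods can fail for (2) under the standard Wolfe conditions [14]. We know of no result, even for $m=1$, that determines how long the LS steps may be if all limit points are to be critical.

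This work answers that question when the trial lengths are bounded through a function $\phi$ of the descent ratio. The contributions are as follows.

- For each modulus of continuity of $JF$, an integral test on $\phi$ is necessary and sufficient (Theorem 1).
- For $C^1$ problems, the exact condition is $\int_0\phi(s)\,ds/s<\infty$ (Theorem 2). The method of [7] corresponds to a linear $\phi$. Thus [7, Theorem 3] holds without any part of (H), and with $\phi(s)$ as large as $1/\log^2(1/s)$ near zero.
- For $C^2$ problems and bounded iterates, $\phi(0+)=0$ suffices when $m=1$. When $m=2$, the test for Lipschitz Jacobians cannot be weakened (Theorem 3).
- If $JF$ is Lipschitz continuous and $F$ is bounded below, a narrower class of trial steps, which includes those of [7], gives complexity $O(\varepsilon^{-2})$ (Theorem 4).

Section 2 collects the tools we need. Section 3 states the algorithm and the results, and Section 4 contains final remarks. The proofs of the results of Section 3 are in the Appendix.

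**Notation.** Vector norms are Euclidean and matrix norms are the induced ones. The canonical basis vectors are $e_1,e_2,\dots$. We write $\int_0\cdots<\infty$ if the integral over $(0,s_0)$ is finite for some $s_0>0$.

## 2 Preliminaries

We use the framework of [7, 8]. Let $C$ be a compact set of unit vectors that generates the positive polar cone of $K$. Fix $e\in K$ with $0<\langle w,e\rangle\le1$ for all $w\in C$, and let $\vartheta:=\min_{w\in C}\langle w,e\rangle>0$. Define
$$\mathcal D(x,d):=\max_{w\in C}\langle JF(x)d,w\rangle,\qquad v(x):=\arg\min_d\Big\{\mathcal D(x,d)+\tfrac12\|d\|^2\Big\}.$$
The steepest descent direction $v(x)$ is called $d_{SD}(x)$ in [7]. A point $x$ is *$K$-critical* if $\mathcal D(x,d)\ge0$ for all $d$ or, equivalently, if $v(x)=0$.

**Lemma 1.** *For all $x,y,d\in\mathbb R^n$:*

*(a) $\mathcal D(x,v(x))=-\|v(x)\|^2$ and $\mathcal D(x,d)\ge-\|v(x)\|\|d\|$;*

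*(b) $|\mathcal D(x,d)-\mathcal D(y,d)|\le\|JF(x)-JF(y)\|\|d\|$ and $\big|\|v(x)\|-\|v(y)\|\big|\le\|JF(x)-JF(y)\|$.*

*Proof.* Let $g$ be the point of least norm in $JF(x)^T\operatorname{conv}(C)$. Then $\mathcal D(x,d)\ge\langle g,d\rangle$, and the projection inequality gives $\mathcal D(x,-g)=-\|g\|^2$. Hence $v(x)=-g$, which proves (a). Item (b) follows because $\|w\|\le1$ on $\operatorname{conv}(C)$. □

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive and satisfies $\omega(Mt)\le M\omega(t)$ for $M\ge1$. We call $JF$ *$\omega$-continuous* on a set if $\|JF(x)-JF(y)\|\le L\omega(\|x-y\|)$ there for some $L>0$. Define
$$\Psi_\omega(t):=\frac{t}{\log(2+1/\omega(t))},\qquad\Psi_\omega(+\infty):=+\infty.$$
This function is increasing. Since $\log(2+z/M)\ge\log(2+z)/M$ for $z\ge0$ and $M\ge1$,
$$\Psi_\omega(Mt)\le M^2\Psi_\omega(t),\quad\forall M\ge1.\tag{3}$$
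For the same reason, multiplying $\omega$ by a positive constant changes $\Psi_\omega$ by a factor bounded above and away from zero.

**Lemma 2.** *Let $\omega$ be a modulus and $\{x^k\}$ a bounded sequence of distinct points. Suppose that $f_k\in\mathbb R$, $g^k\in\mathbb R^n$, and $M>0$ satisfy*
$$\|g^k-g^j\|\le M\omega(r),\qquad|f_k-f_j-\langle g^j,x^k-x^j\rangle|\le Mr\omega(r)$$
*for all $j<k$, where $r:=\|x^k-x^j\|$. Then there is a coercive $f$, with $\nabla f$ $\omega$-continuous on $\mathbb R^n$, such that $f(x^k)=f_k$ and $\nabla f(x^k)=g^k$ for all $k$.*

*Proof.* The inequalities also hold for $j>k$, with $2M$ in place of $M$. Apart from coercivity, the statement is then the Whitney-Glaeser extension theorem; see [6] and [18, Chapter VI]. Multiply the extension by a smooth, compactly supported function equal to one near the points. Then add a smooth coercive function that vanishes near the points and has a bounded Lipschitz gradient. Both operations preserve $\omega$-continuity, because $\omega(t)\ge\omega(1)\min\{t,1\}$. □

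## 3 A Liu-Storey method with long trial steps

The following algorithm is [7, Algorithm 3], written in terms of step lengths and with the first trial left free.

**Algorithm 1. Liu-Storey CG method with Armijo-type line search**

**Step 0.** Choose $\rho,\mu,c\in(0,1)$ and $x^0\in\mathbb R^n$. Set $d^0:=v(x^0)$ and $k\leftarrow0$.

**Step 1.** If $v^k:=v(x^k)=0$, then STOP. Otherwise, set
$$u^k:=\frac{d^k}{\|d^k\|},\qquad p_k:=-\mathcal D(x^k,u^k),\qquad\gamma_k:=\frac{p_k}{\|v^k\|}.$$

**Step 2.** Choose a trial length $\ell_k>0$. Let $t_k$ be the largest $t\in\{\ell_k,\mu\ell_k,\mu^2\ell_k,\dots\}$ for which
$$x^+:=x^k+tu^k,\qquad d^+:=v(x^+)+\frac{\|v(x^+)\|^2+\mathcal D(x^k,v(x^+))}{p_k}\,u^k\tag{4}$$
satisfy
$$F(x^+)\preceq_KF(x^k)-\rho tp_ke,\tag{5}$$
$$\mathcal D(x^+,d^+)\le-c\|v(x^+)\|^2.\tag{6}$$

**Step 3.** Set $x^{k+1}:=x^+$, $d^{k+1}:=d^+$, $k\leftarrow k+1$, and go to Step 1.

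Lemma 3 in the Appendix shows that Step 2 terminates. By (6) and Lemma 1(a), the *descent ratio* $\gamma_k$ belongs to $(0,1]$. For $m=1$, it is the cosine of the angle between $d^k$ and $-g^k$.

A *cap* is a nondecreasing function $\phi\colon(0,1]\to(0,+\infty]$. An infinite run of Algorithm 1 is *$\phi$-admissible* if:

**(A1)** $\ell_k\le\max\{1,\|v^k\|\}\,\phi(\gamma_k)$ for all $k$;

**(A2)** $p_k\to0$ along every subsequence on which $\ell_k\to0$.

**Remark.** *(i)* Algorithm 3 of [7] takes $\ell_k=(1-c)p_k/L_k$, with a Lipschitz estimate $L_k\in[L_0,\bar M]$. Its infinite runs are admissible for $\phi(s)=s/L_0$. *(ii)* The tests below involve $\phi$ only near zero. One may take $\phi=+\infty$ on $[s_0,1]$ for any $s_0>0$, so that no upper bound is imposed unless $\gamma_k<s_0$.

Our main result is proved in Appendix A.

**Theorem 1.** *Let $\phi$ be a cap and $\omega$ a modulus. Consider the condition*
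$$\int_0\Psi_\omega(\phi(s))\,\frac{ds}{s}<\infty.\tag{7}$$

*(a) Suppose that (7) holds. If $x^*$ is a limit point of a $\phi$-admissible run and $JF$ is $\omega$-continuous near $x^*$, then $x^*$ is $K$-critical.*

*(b) Suppose that (7) fails. For any $\rho,\mu,c\in(0,1)$, there are a coercive $f\colon\mathbb R^3\to\mathbb R$ with $\omega$-continuous gradient and a $\phi$-admissible run on $f$ that has a noncritical limit point. In this run, $t_k=\ell_k\to0$.*

If no modulus is specified, the logarithm disappears from the test. The proof is in Appendix B.

**Theorem 2.** *Let $\phi$ be a cap. Consider the condition*
$$\int_0\phi(s)\,\frac{ds}{s}<\infty.\tag{8}$$

*(a) If (8) holds and $F$ is of class $C^1$, then every limit point of every $\phi$-admissible run is $K$-critical.*

*(b) If (8) fails, then for any $\rho,\mu,c\in(0,1)$ some $\phi$-admissible run on a coercive $f\in C^1(\mathbb R^3)$ has a noncritical limit point.*

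For $\omega(t)=t^\nu$ with $\nu\in(0,1]$, condition (7) does not depend on $\nu$ and is equivalent to
$$\int_0\frac{\phi(s)}{\log(2+1/\phi(s))}\,\frac{ds}{s}<\infty.\tag{9}$$
In particular, (9) is the exact condition under (H).

**Example.** *Let $\phi(s)=[\log(1/s)]^{-1}[\log\log(1/s)]^{-\theta}$ for small $s$. The substitution $u=\log(1/s)$ shows that (8) holds if and only if $\theta>1$, and that (9) holds if and only if $\theta>0$.*

Whether a continuous second derivative permits still longer steps depends on the number of objectives. The next theorem is proved in Appendix C.

**Theorem 3.** *Let $\phi$ be a cap.*

*(a) Let $m=1$, $K=\mathbb R_+$, $F=f\in C^2(\mathbb R^n)$, and $\phi(0+)=0$. Then $\nabla f(x^k)\to0$ along every bounded $\phi$-admissible run.*

*(b) Let $K=\mathbb R^2_+$ and $C=\{e_1,e_2\}$, and suppose that (9) fails. For any $\rho,\mu,c\in(0,1)$, there are $F\in C^2(\mathbb R^4,\mathbb R^2)$ satisfying (H) and a $\phi$-admissible run with a limit point that is not $K$-critical.*

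We next estimate the number of iterations. When $m>1$ and the coefficient in (4) is negative, an objective that decreases steeply along $u^k$ can make (6) reject even short steps. The proof, given in Appendix D, compensates for such a step by the decrease of that objective. Since $K$ is closed and pointed, we may fix $\bar w\in\mathbb R^m$ with $\|y\|\le\langle\bar w,y\rangle$ for all $y\in K$.

**Theorem 4.** *Let $\phi$ be a finite cap with $\phi(0+)=0$, and let $\lambda,L>0$. Suppose that every step of a run satisfies*
$$\lambda p_k\le\ell_k\le\|v^k\|\phi(\gamma_k),\tag{10}$$
$$\|JF(x^k+tu^k)-JF(x^k)\|\le Lt,\quad\forall t\in[0,\ell_k],\tag{11}$$
*and that $\Delta:=\langle\bar w,F(x^0)\rangle-\inf_k\langle\bar w,F(x^k)\rangle$ is finite. Then*
$$\sum_k\|v^k\|^2\le B\Delta,$$
*where $B$ depends only on $\rho,\mu,c,\vartheta,\lambda,L$, and $\phi$. In particular, at most $B\Delta\varepsilon^{-2}$ iterates satisfy $\|v^k\|\ge\varepsilon$.*

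This is the order known for multiobjective steepest descent [4]. We close the section with the consequences for the three methods of [7].

**Corollary 1.** *If $F$ is of class $C^1$, then every limit point of an infinite sequence generated by [7, Algorithm 3] is $K$-critical. If (H) also holds, then $\sum_k\|v^k\|^2<\infty$.*

**Corollary 2.** *Consider an infinite sequence generated by [7, Algorithm 1] with sufficient descent directions, or by [7, Algorithm 2]. If $\|x^{k+1}-x^k\|\le\max\{1,\|v^k\|\}\phi(\gamma_k)$ for all $k$, then Theorems 1(a) and 2(a) apply to it.*

## 4 Final remarks

We have identified the caps for which the LS method with an Armijo-type search is guaranteed to have only critical limit points, both for $C^1$ problems and for each modulus of continuity of the Jacobian. Necessity refers to the class of all admissible runs: the counterexamples choose their own trial lengths and use three or four variables. For the two Wolfe methods of [7], our result is conditional on the accepted steps, and we do not claim that it is sharp. We have not tested the longer trial steps numerically.

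## Appendix

Write $\Lambda_k:=\|JF(x^{k+1})-JF(x^k)\|$ and $q_k:=\mathcal D(x^k,-u^k)$. Then
$$p_k\le-\langle JF(x^k)u^k,w\rangle\le q_k,\quad\forall w\in C.$$
By Lemma 1, the numerator in (4) has absolute value at most $\|JF(x^+)-JF(x^k)\|\|v(x^+)\|$. Hence $\|d^{k+1}\|\le\|v^{k+1}\|(1+\Lambda_k/p_k)$. If $v^{k+1}\ne0$, then (6) yields
$$\gamma_{k+1}\ge\frac{c\|v^{k+1}\|}{\|d^{k+1}\|}\ge\frac{c\,p_k}{p_k+\Lambda_k}.\tag{12}$$

**Lemma 3.** *Let $\kappa:=\min\{1-\rho,(1-c)/3\}$. A length $t>0$ satisfies (5) and (6) whenever*
$$\Omega:=\max_{0\le s\le t}\|JF(x^k+su^k)-JF(x^k)\|\le\kappa p_k^2/q_k.$$

*Proof.* We have $\Omega\le\kappa p_k$. For $w\in C$, integration along the step gives
$$\langle w,F(x^+)-F(x^k)\rangle\le t(\Omega-p_k)\le-\rho tp_k\le-\rho tp_k\langle w,e\rangle,$$
which is (5). Put $v^+:=v(x^+)$. Since $\Omega\le p_k/3$, we have $q_k+\Omega\le4q_k/3$, and Lemma 1 gives $\|v^+\|\ge2p_k/3$. Therefore
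$$\mathcal D(x^+,d^+)+\|v^+\|^2\le\frac{\Omega\|v^+\|}{p_k}(q_k+\Omega)\le\frac43\kappa p_k\|v^+\|\le2\kappa\|v^+\|^2,$$
and (6) follows. □

The next lemma quantifies the idea behind [15] and Property $(*)$ of [5], namely that a short step improves a poor direction.

**Lemma 4.** *Consider a $\phi$-admissible run with $\phi(0+)=0$. Let $\mathbb K\subset\mathbb N$ be an infinite set on which $\{x^k\}$ is bounded and $\|v^k\|\ge\varepsilon>0$. Then $\gamma_k$, $t_k$, and $\Lambda_k$ tend to zero along $\mathbb K$. For all large $k$ with $k,k+1\in\mathbb K$,*
$$\Lambda_k\gamma_{k+1}\ge\tfrac12c\varepsilon\gamma_k\qquad\text{and}\qquad\gamma_{k+1}\ge2\gamma_k.\tag{13}$$
*In particular, $\mathbb N\setminus\mathbb K$ is infinite.*

*Proof.* Fix $w\in C$. The sequence $\langle w,F(x^k)\rangle$ decreases and has a bounded subsequence, so (5) gives $t_kp_k\to0$.

Suppose that $p_k\ge p>0$ on an infinite set $\mathbb K_1\subset\mathbb K$. Then $t_k\to0$ on $\mathbb K_1$. The numbers $q_k$ are bounded on $\mathbb K$, and $JF$ is uniformly continuous on bounded sets. By Lemma 3, there is $\bar t>0$ with $t_k\ge\min\{\ell_k,\mu\bar t\}$ on $\mathbb K_1$. Thus $\ell_k\to0$ on $\mathbb K_1$, contrary to (A2).

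Hence $p_k\to0$ and $\gamma_k\to0$ along $\mathbb K$. By (A1), $t_k\to0$ along $\mathbb K$, and so does $\Lambda_k$. Once $\gamma_{k+1}\le c/2$, inequality (12) gives $\Lambda_k\gamma_{k+1}\ge cp_k/2$. This proves the first part of (13), and the second follows from $\Lambda_k\to0$. Since $\gamma_k\le1$, the doubling cannot hold for all large $k$. □

### A Proof of Theorem 1

For the necessity part, we first convert divergence of the integral into a list of step lengths.

**Lemma 5.** *Suppose that $\omega(1)=1$ and that (7) fails. For every $\lambda>0$ and $\eta\in(0,1)$, there are $0<h_1\le\dots\le h_J\le\eta$ such that $\lambda\le\sum_jh_j\le\lambda+\eta$ and*
$$3h_j\le\phi\Big(\frac\eta2\prod_{l=j}^J\omega(h_l)^3\Big),\quad j=1,\dots,J.\tag{14}$$

*Proof.* If $\phi(0+)>0$, take all $h_j$ equal and small. Otherwise, define for large $i$
$$\sigma_i:=\inf\{s\mid\phi(s)\ge3\cdot2^{-i}\},\quad W_i:=\log\Big(2+\frac1{\omega(2^{-i})}\Big),\quad N_i:=\Big\lfloor\frac{\log(\sigma_{i-1}/\sigma_i)}{3W_i}\Big\rfloor.$$
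The numbers $\sigma_i$ are positive and nonincreasing, and they tend to zero. For $s<\sigma_{i-1}$, we have $\phi(s)<6\cdot2^{-i}$. Hence (3) gives
$$\int_{\sigma_i}^{\sigma_{i-1}}\Psi_\omega(\phi(s))\frac{ds}s\le108(N_i+1)2^{-i},$$
so $\sum_iN_i2^{-i}=\infty$.

Choose $i_0$ with $2^{-i_0}\le\eta$ and $2\sigma_{i_0}<\eta$. For $i=i_0+1,i_0+2,\dots$, list the number $2^{-i}$ exactly $N_i$ times. Stop as soon as the sum reaches $\lambda$, and reverse the list. If $h_j=2^{-i}$, then $\omega(2^{-l})\ge\exp(-W_l)$ gives
$$\prod_{l=j}^J\omega(h_l)^3\ge\exp\Big(-3\sum_{l=i_0+1}^iN_lW_l\Big)\ge\frac{\sigma_i}{\sigma_{i_0}}.$$
The argument of $\phi$ in (14) therefore exceeds $\sigma_i$, which proves (14). □

**Proof of Theorem 1(a):** Condition (7) forces $\phi(0+)=0$. Suppose that $v(x^*)\ne0$. Choose $r,\varepsilon,L>0$ and $M\ge1$ such that, on the closed ball of radius $2r$ about $x^*$, we have $\varepsilon\le\|v\|\le M$ and $JF$ is $\omega$-continuous with constant $L$. Apply Lemma 4 to the set $\mathbb K$ of indices of the iterates in this ball.

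For large $k$ with $k,k+1\in\mathbb K$, the length $t_k$ is small, so
$$\frac{\gamma_{k+1}}{\gamma_k}\ge\frac{c\varepsilon}{2L\omega(t_k)}\ge\Big(2+\frac1{\omega(t_k)}\Big)^{1/2}.$$
Using $t_k\le M\phi(\gamma_k)$, (3), and monotonicity, we obtain
$$t_k\le2\Psi_\omega(t_k)\log\frac{\gamma_{k+1}}{\gamma_k}\le2M^2\int_{\gamma_k}^{\gamma_{k+1}}\Psi_\omega(\phi(s))\frac{ds}s.$$

Take a large $i$ with $\|x^i-x^*\|\le r$. Let $j$ be the largest index with $\{i,\dots,j\}\subset\mathbb K$, which exists by Lemma 4. Since $x^{j+1}$ is outside the ball,
$$r\le\sum_{k=i}^jt_k\le t_j+2M^2\int_0^{\gamma_j}\Psi_\omega(\phi(s))\frac{ds}s.$$
The right-hand side tends to zero as $i\to\infty$, a contradiction. □

**Proof of Theorem 1(b):** As in [14, 16], we prescribe the iterates and derivatives first and construct the function afterwards. Normalize $\omega(1)=1$, so that $\omega(t)\ge t$ on $[0,1]$. Use coordinates $(X,Y,Z)$ and put
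$$b:=\frac1{1-c},\qquad\Gamma(X):=\omega\big(\operatorname{dist}(X,\mathbb R\setminus(0,1))\big),\qquad\zeta_i:=2^{-i}\zeta_0.$$
Here $\zeta_0\in(0,1/8]$ satisfies $7\zeta_0\le\phi(1)$ and $(b+2)\omega(3\zeta_0)\le1-\omega(1/2)$. The run consists of passes across $0\le X\le1$ in alternating directions. Pass $i$ lies in a plane $Z=Z_i$, where $Z_i-Z_{i+1}=\zeta_i$, and has a parameter $\eta_i\le\zeta_i^2$.

*One pass.* Given $\eta$, take $h_1,\dots,h_J$ from Lemma 5 with $\lambda=1/3$. Let $\xi_1:=0$ and $\xi_{j+1}:=\xi_j+3h_j$. The pass visits $S$, then $P_{j,1},P_{j,2},P_{j,3}$ for $j=1,\dots,J$, and finally $T$. The data are as follows, with $a>0$ to be chosen.

| Point | $X$-coordinate | Gradient |
|---|---|---|
| $S$ | $0$ | $-ae_1$ |
| $P_{j,1}$ | $\xi_j+2h_j$ | $[\Gamma(\xi_j)+(b+2)\omega(3h_j)]e_2$ |
| $P_{j,2}$ | $\xi_j+4h_j$ | $[\Gamma(\xi_j)+(b+1)\omega(3h_j)]e_2$ |
| $P_{j,3}$ | $\xi_j+3h_j$ | $[\Gamma(\xi_j)+b\,\omega(3h_j)]e_2$ |
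| $T$ | $\xi_{J+1}+2h_J$ | defined below |

Write $G_{j,l}e_2$ for the gradient at $P_{j,l}$, and note that $0<G_{j,l}\le1$. The direction at $S$ is $ae_1$. By (1), the direction at $P_{1,1}$ is a positive multiple of $(G_{1,1}/a,-1,0)$, and it satisfies (6).

Suppose that the gradient changes from $Ge_2$ to $G'e_2$ along a direction $(R,-1,0)$, where $G,G'>0$. Then (1) gives
$$d^+=\frac{G'^2}{G}(R',-1,0),\qquad R'=R\,\frac{G'-G}{G'},\tag{15}$$
and (6) is equivalent to $G'\ge cG$. There are two cases.

- On arrival at $P_{j,1}$ with $j\ge2$, we have $G'-G\ge\omega(3h_j)$, because $|\Gamma(\xi_j)-\Gamma(\xi_{j-1})|\le\omega(3h_{j-1})\le\omega(3h_j)$.
- On arrival at $P_{j,2}$ or $P_{j,3}$, we have $G'-G=-\omega(3h_j)$ and $G'/G\ge b/(b+1)\ge c$.

Thus (6) holds. Moreover, $R$ is positive at $P_{j,1}$ and $P_{j,3}$ and negative at $P_{j,2}$. These signs agree with the prescribed changes of $X$, which therefore determine the step lengths and the $Y$-coordinates.

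In both cases, $\omega(h_j)\le|G'-G|/G'\le1$. So each of these arrivals multiplies the slope $s:=1/|R|$ by a factor in $[1,1/\omega(h_j)]$. All slopes are proportional to $a$. Choose $a$ so that the slope at $P_{J,3}$ equals $\eta$. Then all slopes are at most $\eta$, and $a\le\eta G_{1,1}$. The slopes at $P_{j-1,3}$ (if $j\ge2$) and at the three points $P_{j,l}$ are at least $\eta\prod_{l=j}^J\omega(h_l)^3$.

A step of slope $s\le1$ has $\gamma=s/\sqrt{1+s^2}\ge s/2$. If it changes $X$ by at most $2h_j$, its length is at most $3h_j$. Hence (14) gives $t_k\le\phi(\gamma_k)$ throughout the pass, including at $S$, where $\gamma=1$.

*Joining the passes.* Let $\eta_0:=\zeta_0^2$, and suppose that pass $i$ has been built. Up to the reflection $X\mapsto1-X$, which preserves $\Gamma$, it has the form above. Its point $T$ has $X=1+\chi$ with $0<\chi\le5\eta_i$. For $0<y\le\zeta_ih_J$, set
$$z:=(\chi,y,\zeta_i),\qquad g_T:=\frac{G_{J,3}\,y}{\|z\|^2}z,\qquad a':=\langle g_T,e_1\rangle,\qquad S':=T-z.$$
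Assign the gradient $g_T$ to $T$ and the gradient $a'e_1$ to $S'$. Each is an orthogonal projection of the preceding gradient, so the coefficient in (1) vanishes at both points. The directions are $-g_T$ and $-a'e_1$, and they satisfy (6) with $\gamma=1$. Also, $\|g_T\|\le h_J$ and $\|z\|\le7\zeta_i\le\phi(1)$.

As $y$ varies, $a'$ takes every value in some interval $(0,\bar a]$. Build a reflected pass with parameter $\eta_{i+1}:=\min\{\bar a,\zeta_{i+1}^2\}$. It requires a value $a\le\bar a$. Choose $y$ so that $a'=a$, and translate this pass in $(Y,Z)$ so that it starts at $S'$.

This defines a bounded sequence $\{x^k\}$ and nonzero vectors $\{g^k\}$. Put
$$f_0:=0,\qquad f_{k+1}:=f_k+\langle g^k,x^{k+1}-x^k\rangle=f_k-t_kp_k.$$
These values satisfy (5). At all points of pass $i$, we have $p_k\le\eta_i$ and $t_k\le7\zeta_i$. Thus (A1) and (A2) hold with $\ell_k:=t_k\to0$.

*Interpolation.* The point $P_{j,l}$ is at distance at least $h_j$ from every other iterate. The same holds for $S$ with $h_1$, and for $T$ with $h_J$. Let $r_k$ be the distance from $x^k$ to the other iterates, and let $X_k$ be its first coordinate. The table and the bounds on $a$ and $g_T$ give
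$$\|g^k-\Gamma(X_k)e_2\|\le(3b+10)\,\omega(r_k).$$
Consequently, $\|g^k-g^j\|\le M\omega(\|x^k-x^j\|)$ for all $j,k$, with $M:=6b+21$. To check the other hypothesis of Lemma 2, take $j<k$ and $r:=\|x^k-x^j\|$.

Suppose that $x^j$ and $x^k$ belong to the same pass. Up to reflection, the successive changes of $X$ in that pass are
$$2h_1,\ 2h_1,\ -h_1,\ 2h_2,\ 2h_2,\ -h_2,\ \dots,\ -h_J,\ 2h_J.$$
In any string of at least two consecutive terms, each negative term has its own positive neighbor of at least twice its size. So the sum of the absolute values is at most three times the sum. Since the slopes are at most one, the path from $x^j$ to $x^k$ has length at most $5r$. Hence
$$|f_k-f_j-\langle g^j,x^k-x^j\rangle|=\Big|\sum_{l=j}^{k-1}\langle g^l-g^j,x^{l+1}-x^l\rangle\Big|\le25Mr\omega(r).$$

Suppose instead that $x^j$ belongs to pass $i$ and $x^k$ to a later pass. Then $r\ge\zeta_i$. During pass $l$ and the following joining step, both $Y$ and the function value change by $O(\eta_l)$. From pass $i$ onwards, their total changes are therefore $O(\zeta_i^2)$. The vector $g^j$ is either a multiple of $e_2$ of norm at most one, or has norm at most $\eta_i$. Thus $f_k-f_j$ and $\langle g^j,x^k-x^j\rangle$ are both $O(\zeta_i^2)$, with absolute constants, and $\zeta_i^2\le r\omega(r)$.

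Lemma 2 now provides $f$, and Algorithm 1 reproduces $\{x^k\}$ by induction. Every pass has some $\xi_j\in[1/4,3/4]$, and hence an iterate with $\|g^k\|\ge\omega(1/4)$. Any limit point of these iterates is noncritical. □

### B Proof of Theorem 2

(a) On a closed ball, the continuous map $JF$ is $\omega$-continuous for some modulus $\omega$. Since $\Psi_\omega(t)\le t/\log2$, condition (8) implies (7), and Theorem 1(a) applies.

(b) By Theorem 1(b), it suffices to find a modulus for which (7) fails. If $\phi(0+)>0$, any modulus will do. Otherwise, choose $s_1>s_2>\cdots\to0$ with $\phi(s_1)<\infty$ and $\int_{s_{j+1}}^{s_j}\phi(s)\,ds/s\ge j+1$. Define the modulus
$$\omega(t):=t+\sum_{j\ge1}2^{-j}\min\{1,t/\phi(s_{j+1})\}.$$
For $s\in[s_{j+1},s_j]$, we have $\omega(\phi(s))\ge2^{-j}$, so $\Psi_\omega(\phi(s))\ge\phi(s)/(j+1)$. Each of these intervals contributes at least one to the integral in (7). □

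### C Proof of Theorem 3

**Proof of Theorem 3(a):** We show that, away from critical points, the iterates move almost along a line and cannot cross a part of it where $\|\nabla f\|$ decreases.

Suppose that $\|g^i\|\ge3\varepsilon>0$ for infinitely many $i$. Apply Lemma 4 to $\mathbb K:=\{k\mid\|g^k\|\ge\varepsilon\}$. For each such $i$, let $j$ be the largest index with $\{i,\dots,j\}\subset\mathbb K$. For large $i$, we have $\|g^j\|\le\varepsilon+\Lambda_j\le2\varepsilon$. Below, $o(1)$ refers to $i\to\infty$, uniformly for $i\le k\le j$.

For $i\le k<j$, formula (1) reads
$$u^{k+1}=-\frac{g^{k+1}}{\|d^{k+1}\|}+\lambda_ku^k,$$
where $\lambda_k$ has the sign of $\langle g^{k+1},g^{k+1}-g^k\rangle$. By (12), the first term has norm at most $\gamma_{k+1}/c$. Hence $\big||\lambda_k|-1\big|\le\gamma_{k+1}/c<1$, and
$$\|u^{k+1}-\operatorname{sgn}(\lambda_k)u^k\|\le2\gamma_{k+1}/c.$$
Set $\sigma_i:=1$, $\sigma_{k+1}:=\sigma_k\operatorname{sgn}(\lambda_k)$, and $a_k:=\sum_{l=i}^{k-1}\sigma_lt_l$. The doubling in (13) gives
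$$\|u^k-\sigma_ku^i\|\le\frac{4\gamma_k}c,\qquad\|x^k-x^i-a_ku^i\|\le\frac{8\gamma_j}c\max_{i\le l\le j}t_l=o(1).$$

The numbers $a_k$ are bounded because the run is. Passing to a subsequence of the indices $i$, we may assume that $x^i\to x^*$, $u^i\to u$, and $a_j\to\bar a$. Then
$$x^k=x^*+a_ku+o(1),\qquad u^k=\sigma_ku+o(1).$$
Changing the signs of $u$ and of all $\sigma_k$ and $a_k$ if necessary, assume that $\bar a\ge0$.

The function $N(a):=\frac12\|\nabla f(x^*+au)\|^2$ is of class $C^1$, and $N(\bar a)<N(0)$. So $N'(a^*)<0$ for some $a^*\in(0,\bar a)$. For large $i$, let $k\in[i,j)$ be the first index with $a_{k+1}>a^*$. Then $\sigma_k=1$. Since the step lengths are $o(1)$, we have $k>i$, and both $a_k$ and $a_{k-1}$ tend to $a^*$. Continuity of $\nabla^2f$ gives
$$\frac{\langle g^k,g^k-g^{k-1}\rangle}{t_{k-1}}=\sigma_{k-1}N'(a^*)+o(1).$$
Thus $\operatorname{sgn}(\lambda_{k-1})=-\sigma_{k-1}$ for large $i$. This means $\sigma_k=-1$, a contradiction. □

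**Proof of Theorem 3(b):** Use coordinates $(X,Y,Y',Z)$. We perturb the map $(XY,(1-X)Y')$. This map is invariant under the symmetry that sends $X$ to $1-X$, exchanges $Y$ and $Y'$, and exchanges the objectives.

Let $\zeta_i:=2^{-i}\zeta_0$, with $0<\zeta_0\le1/8$ and $4\zeta_0\le\phi(1)$. Pass $i$ lies in a hyperplane $Z=Z_i$, where $Z_i-Z_{i+1}=\zeta_i$, and has a parameter $\eta_i\le\zeta_i^4$. We omit the index $i$ when describing one pass.

*One pass.* Take $h_1,\dots,h_J$ from Lemma 5 with $\omega(t)=t$ and $\lambda=1-3\zeta/2$. Set
$$\chi:=\eta h_J,\qquad X_{J+1}:=1+\chi,\qquad X_j:=X_{j+1}-h_j.$$
Then $X_1\in[\zeta,2\zeta]$ and $1-X_J\ge h_J/2$. The pass visits $S,P_1,\dots,P_{J+1}$, whose first coordinates are $0,X_1,\dots,X_{J+1}$. Prescribe $(\nabla F_1,\nabla F_2)$ as
$$(-ae_1,\ e_3-ae_1)\ \text{ at }S,\qquad(X_je_2,\ (1-X_j)e_3)\ \text{ at }P_j,\quad j\le J.$$
The initial direction is $v(S)=ae_1$. For $j\le J$,
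$$v(P_j)=-\nu_j^2\Big(\frac{e_2}{X_j}+\frac{e_3}{1-X_j}\Big),\qquad\nu_j:=\|v(P_j)\|=\big(X_j^{-2}+(1-X_j)^{-2}\big)^{-1/2}.$$

The numerator in (4) equals $\nu_1^2$ at $P_1$, and $\nu_{j+1}^2h_j/X_{j+1}$ at $P_{j+1}$ for $1\le j<J$. It follows that the direction at $P_j$ is a positive multiple of $(1,-r_j,-s_j,0)$, where $r_1=a/X_1$, $s_1=a/(1-X_1)$, and
$$r_{j+1}=r_j+\frac{\pi_j}{h_j},\qquad s_{j+1}=s_j+\frac{\pi_jX_{j+1}}{h_j(1-X_{j+1})},\qquad\pi_j:=\min\{X_jr_j,(1-X_j)s_j\}.$$
The numerators are positive, and $\mathcal D(x^{k+1},d^k)\le0$ at these points. Hence (6) holds.

Induction on $j$ gives $\pi_j=(1-X_j)s_j$ and $r_j\le s_j/\zeta$. For $j<J$, we have $1\le(1-X_j)/(1-X_{j+1})\le3$ and $h_j\le X_{j+1}\le1$. Therefore
$$2\le\frac{s_{j+1}}{s_j}\le1+\frac3{h_j}\le h_j^{-3}.\tag{16}$$
All $r_j$ and $s_j$ are proportional to $a$. Choose $a$ so that $s_J=\eta$. Then $a\le\eta$ and $r_j,s_j\le1$. Since $\nu_j\le1-X_j$, the step leaving $P_j$ has $\gamma\ge s_j/2$, and its length is at most $2h_j$. By (14) and (16), it satisfies $t_k\le\phi(\gamma_k)$. So does the step leaving $S$, which has $\gamma=1$ and length at most $2\zeta$.

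*Joining the passes.* For $0<y\le\eta\zeta h_J$, set
$$z:=(\chi,y,y,\zeta),\qquad g:=\frac{y\min\{X_J,1-X_J\}}{\|z\|^2}z,\qquad a':=\langle g,e_1\rangle,\qquad S':=P_{J+1}-z.$$
Prescribe the gradients $(e_2+g,\ g)$ at $P_{J+1}$ and $(e_2+a'e_1,\ a'e_1)$ at $S'$. The steepest descent directions at these points are $-g$ and $-a'e_1$, and the numerator in (4) vanishes at both. Thus (6) holds with $\gamma=1$. Also, $\|g\|\le\eta h_J$ and $\|z\|\le4\zeta\le\phi(1)$.

The data at $S'$ are the image of the data at $S$ under the symmetry, with $a'$ in place of $a$. As in Appendix A, $a'$ takes every sufficiently small positive value. We may therefore choose $\eta_{i+1}$, and then $y$, so that a reflected pass starts at $S'$.

Let $A_k$ be the Jacobian prescribed at $x^k$. Define values by $F^0:=0$ and $F^{k+1}:=F^k+A_k(x^{k+1}-x^k)$. They satisfy (5). Since $p_k\le\eta_i$ in pass $i$, conditions (A1) and (A2) hold with $\ell_k:=t_k$.

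*Interpolation.* Let $(Y_i,Y_i')$ be the $(Y,Y')$-coordinates of the point $P_1$ of pass $i$, and let $V_i$ be the value prescribed there. Define
$$\Phi_i(x):=V_i+\big(X(Y-Y_i),\ (1-X)(Y'-Y_i')\big).$$
We compare the data of the pass with those of $\Phi_i$. All constants in $O(\cdot)$ are independent of $i$ and $j$. The data agree at $P_1$. At $S$, the value and the Jacobian differ by $O(\eta)$. At $P_{j+1}$, the doubling in (16) gives
$$|Y-Y_i|,\ |Y'-Y_i'|\le\sum_{l\le j}\frac{h_ls_l}\zeta\le\frac{2h_js_j}\zeta.$$
So the Jacobians at $P_{j+1}$ differ by $O(\eta h_j/\zeta)$. This includes $j=J$, because $\chi,\|g\|\le\eta h_J$.

On the step from $P_l$ to $P_{l+1}$, the components of the error in the value change by at most $h_l|Y-Y_i|$ and $h_l|Y'-Y_i'|$, evaluated at $P_{l+1}$. Summing and using (16) again, the values at $P_{j+1}$ differ by $O(\eta h_j^2/\zeta)$.

Fix a smooth function $\psi$ that equals one near zero and has support in $(-1,1)$. An error $\delta$ in the value and an error $E$ in the Jacobian at a point $\bar x$ are corrected by
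$$\psi(\|x-\bar x\|/r)\,\big(\delta+E(x-\bar x)\big).$$
For $r\le1$, this function has $C^2$ norm $O(\|\delta\|/r^2+\|E\|/r)$. Use $r=\zeta/3$ at $S$ and $r=h_j/3$ at $P_{j+1}$. Within a pass the supports are disjoint, and none contains another iterate of the run. The sum $R_i$ of these corrections therefore has $C^2$ norm $O(\eta_i/\zeta_i^2)=O(\zeta_i^2)$.

From pass $i$ to pass $i+1$, the quantities $V_i,Y_i,Y_i'$ change by $O(\eta_i/\zeta_i)=O(\zeta_i^3)$. Hence $\Phi_i$ converges to a polynomial map $\Phi$, and $\Phi_i-\Phi$ is an affine function of $X$ with coefficients $O(\zeta_i^3)$. In the series
$$F:=\Phi+\sum_i\Big[\psi\Big(\frac{Z-Z_i}{\zeta_i}\Big)(\Phi_i-\Phi)+R_i\Big],$$
term $i$ has $C^2$ norm $O(\zeta_i)$ on each bounded set, and it vanishes near the iterates of all other passes. Thus $F$ is of class $C^2$ and interpolates all the data.

Modify both components outside a ball containing the iterates, as in the proof of Lemma 2. The resulting map satisfies (H), and Algorithm 1 reproduces $\{x^k\}$. The run is bounded and contains points $P_j$ whose first coordinates tend to $1/2$. At any limit point of these, $\|v\|=1/\sqrt8$. □

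### D Proofs of Theorem 4 and the corollaries

**Proof of Theorem 4:** Choose $s_*\in(0,1]$ with $s_*+L\phi(s_*)\le c$. By (10), (11), and (12),
$$\gamma_{k+1}\ge\frac{c\gamma_k}{\gamma_k+L\phi(\gamma_k)}.$$
If $\gamma_k\le s_*$, then $\gamma_{k+1}\ge\gamma_k$. Otherwise, $\gamma_{k+1}\ge\gamma_*:=cs_*/(1+L\phi(1))$. Since $\gamma_0=1$, we get $\gamma_k\ge\gamma_*$ for all $k$.

Let $\delta_k:=\|F(x^k)-F(x^{k+1})\|$. Use (5), and also apply (11) with a vector $w\in C$ that attains $q_k$. This gives
$$\delta_k\ge\rho\vartheta t_kp_k\qquad\text{and}\qquad\delta_k\ge t_kq_k-\tfrac12Lt_k^2.$$
If $Lt_k\ge q_k$, the first inequality yields $\delta_k\ge\rho\vartheta p_k^2/L$. Otherwise, the second yields $\delta_k\ge t_kq_k/2$, and there are two possibilities.

- If $t_k=\ell_k$, then $t_kq_k\ge\lambda p_k^2$.
- If $t_k<\ell_k$, then $t_k/\mu$ was rejected, and Lemma 3 with (11) gives $t_kq_k\ge\mu\kappa p_k^2/L$.

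In every case, $\delta_k\ge Ap_k^2$ with $A:=\min\{\rho\vartheta/L,\ \lambda/2,\ \mu\kappa/(2L)\}$. Since $F(x^k)-F(x^{k+1})\in K$,
$$A\gamma_*^2\sum_k\|v^k\|^2\le\sum_k\delta_k\le\sum_k\langle\bar w,F(x^k)-F(x^{k+1})\rangle\le\Delta.$$
The theorem follows with $B:=1/(A\gamma_*^2)$. □

**Proof of Corollary 1:** The first statement is Theorem 2(a) with $\phi(s)=s/L_0$. Condition (10) holds for this cap with $\lambda=(1-c)/\bar M$. Under (H), the iterates lie in the compact set $\mathcal L$, so $\Delta<\infty$ and $\{\ell_k\}$ is bounded. Inequality (11) holds for $t$ below a fixed positive threshold by (H). It holds for the remaining $t$ after enlarging $L$, because $JF$ is bounded on bounded sets. Theorem 4 now applies. □

**Proof of Corollary 2:** Put $t_k:=\|x^{k+1}-x^k\|$. Both methods satisfy (5) and (6) for some $c\in(0,1)$. The proof of Lemma 4 needs two changes.

First, the Wolfe curvature condition, with parameter $\sigma<1$, gives $(1-\sigma)p_k\le\Lambda_k$. This excludes the set $\mathbb K_1$, on which $t_k\to0$ and hence $\Lambda_k\to0$.

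Second, by their definitions and, for the modified method, the strong Wolfe condition, the conjugate parameters satisfy
$$|\beta_{k+1}|\,\|d^k\|\le\frac{\Lambda_k\|v^{k+1}\|+b\Lambda_k^2}{p_k}$$
for a constant $b\ge0$. For large $k$ with $k,k+1\in\mathbb K$, inequality (12) therefore holds with $2\Lambda_k$ in place of $\Lambda_k$. This changes only the constant in the first part of (13). The proofs of Theorems 1(a) and 2(a) then apply with that constant. □
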